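# The Clique Partitioning Problem: Limits of Patching and of 2-Partition Inequalities in Group Technology

Claude

*Autonomous unpublished manuscript*

In the group technology problem, the rows and columns of a 0–1 matrix, $n$ in total, are to be partitioned into cells so that the cells contain as many ones minus zeros as possible. Oosten, Rutten, and Spieksma treated it as a clique partitioning problem and attacked it with new facets and with patching. In this paper, we determine how good the resulting linear programming bounds can be. For every matrix with $m$ ones, the valid inequalities whose positive support is a tree with at most $k$ inner vertices leave a bound of at least $km/(3k-1)$, and this constant is best possible. Next, we construct matrices for which the bound is $\Omega(n/\log^2 n)$ times the optimum. This holds after adding all 2-partition inequalities, their weighted versions, and all valid inequalities whose positive support has an orientation of bounded out-degree. Finally, we show that these examples are extremal up to a factor $O((\log\log n)^8)$, even if only the 2-partition inequalities are added.

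**Keywords:** polyhedral combinatorics; clique partitioning; group technology; integrality gap

## 1. INTRODUCTION

Given a complete graph $(V,E)$ with weights $w\in\mathbb R^E$, the *clique partitioning problem* (CPP) asks for a partition of $V$ into cells that maximizes the weight of the edges inside cells. It can be written as

$$\max\{w^Tx \mid x_{uv}+x_{uy}-x_{vy}\le 1 \text{ for all distinct } u,v,y\in V,\ x\in\{0,1\}^E\}. \tag{1}$$

Oosten, Rutten, and Spieksma [12] observed that the *triangle inequalities* in (1) give poor bounds on instances from group technology. They responded with new star inequalities, a patching procedure that combines facets, and a classification of the facets with right-hand side 1 or 2. We ask how much can be gained on such instances by continuing along these lines.

Our answer is arranged as follows. In Section 2, we find the exact limit of patching star inequalities along a tree. On random matrices of small constant density, all star inequalities together close one quarter of the integrality gap, asymptotically. Patching two stars closes two fifths, and patching any number of stars along a tree closes at most one half.

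In Section 3, we construct instances that resist a much larger family, which includes every inequality used by the cutting plane algorithm of [12]. Section 4 gives a converse: if the 2-partition inequalities leave a bound of $\varepsilon n^2$, then the optimum is at least $n^2\exp(-O(\varepsilon^{-1}\log^7(2/\varepsilon)))$.

In Section 5, we deduce that the 2-partition inequalities reduce the worst-case ratio between bound and optimum from $n/(\log n)^{1+o(1)}$ to $n/(\log n)^{2+o(1)}$. The other inequalities of Section 3 do not change the latter exponent. Section 6 concludes.

**Related Literature**

The 2-partition inequalities are due to Grötschel and Wakabayashi [8]; see Irmai et al. [9] for recent facets and further references. Goemans [6] carried out a worst-case comparison of classes of inequalities for the traveling salesman problem.

The closest result for our instances is that of Chawla et al. [2]. They proved that the triangle inequalities have integrality gap 3 for the minimization version, known as bipartite correlation clustering. The value $2m/3$ below corresponds to their example. We know of no earlier bounds of this kind for the stronger inequalities.

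Lovett [11], Rothvoß [13], and Sudakov and Tomon [15] found large dense submatrices in 0–1 matrices of low rank. In our terms, their arguments concern fractional solutions that are proportional to the matrix. For arbitrary solutions, estimating the entries with random hyperplanes leads to an exponent of order $\varepsilon^{-2}$. In Section 4, we use nonnegativity to make the exponent nearly linear in $\varepsilon^{-1}$. Other borrowed ideas are credited where they are used.

### 1.1. Motivation

Let $I$ be a set of parts, $J$ a set of machines, and $A\in\{0,1\}^{I\times J}$ a matrix with $m\ge1$ ones. Put $V=I\cup J$ and $n=|V|$. A pair inside $I$ or inside $J$ is called *flat* and has weight 0. A *cross* pair $ij$, with $i\in I$ and $j\in J$, has weight $w_{ij}=2A_{ij}-1$. We call it a *1-pair* or a *0-pair* according to the value of $A_{ij}$. These are the group technology instances of [12], and $z^*\geq 1$ denotes their optimum.

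The algorithm of [12] ends with a fractional solution on four of its seven test instances. On these four, it finds no violated weighted $(s,T)$-inequality or stable set inequality, while it adds more than 190,000 patched inequalities in each case. Since its separation is partly heuristic, the experiments do not reveal whether the inequalities themselves are too weak. We therefore study the bounds that exact separation would give.

### 1.2. Notation

For a family $\mathcal F$ of valid inequalities, let $z(\mathcal F)$ be the maximum of $w^Tx$ over all $x\in[0,1]^E$ that satisfy $\mathcal F$ and the triangle inequalities. The *positive support* of $c^Tx\le c_0$ is the graph formed by the edges $e$ with $c_e>0$. We consider four families.

- $\mathcal T_k$ consists of all valid inequalities whose positive support is a tree with at most $k$ *inner* (nonleaf) vertices.
- $\mathcal S_d$ consists of all valid inequalities whose positive support can be oriented with all out-degrees at most $d$.
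- $\mathcal P$ consists of the 2-partition inequalities $x(E(S,T))-x(E(S))-x(E(T))\le\min\{|S|,|T|\}$ for disjoint nonempty $S,T\subseteq V$.
- $\mathcal W$ consists of the inequalities

$$-\sum_{\{u,v\}\in E}b_ub_vx_{uv}\le\sum_{v\in V}\frac{b_v(b_v-1)}2,\qquad b\in\mathbb Z^V. \tag{2}$$

Let $X$ be the symmetric matrix with unit diagonal and off-diagonal entries $x_{uv}$. Then (2) reads $b^TXb\ge b(V)$, where $b(C)=\sum_{v\in C}b_v$. This inequality of hypermetric type (see [4]) is valid because $b(C)^2\ge b(C)$ for each cell $C$. The family $\mathcal W$ contains $\mathcal P$ and the weighted $(s,T)$-inequalities. By scaling $b$, one sees that it also forces $X$ to be positive semidefinite.

The family $\mathcal S_4$ contains all star inequalities, the composed 2-partition inequalities, and the chorded cycle, path, and wheel inequalities of [8, 9], as well as the generalized 2-chorded cycle inequalities of [12].

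Moreover, every valid integral inequality with right-hand side $r$ lies in $\mathcal S_{2r}$. Indeed, its positive support has no matching of size $r+1$, so it has a vertex cover of size at most $2r$, toward which all edges can be oriented.

**Remark.** Inequalities (13) and (14) of [12] are not valid as printed when $U_0$ contains two vertices $y,y'$ and the path has at least six vertices, or the wheel at least eight. The cells $\{y,y',u_2,u_6\}$, $\{u_3,u_4\}$, $\{u_7,u_8\}$, $\{u_9,u_{10}\},\dots$ exceed the right-hand side by 1. The remaining members of these two classes lie in $\mathcal S_4$.

We will use two simple facts repeatedly.

**Lemma 1.1.** Let $H$ be a graph on $V$. Suppose that some random partition puts each pair $e\in H$ in one cell with probability at least $x_e$, and each pair $e\notin H$ with probability at most $x_e$. Then $x$ satisfies every valid inequality with positive support $H$.

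**Proof.** If $\chi$ is the incidence vector of the partition, then $c^Tx\le\mathbb E\,c^T\chi\le c_0$. ∎

**Lemma 1.2.** If no $t\times t$ submatrix has positive weight, then $z^*\le tn$.

**Proof.** By averaging, a cell with at least $t$ parts and at least $t$ machines has weight at most 0. Any other cell $C$ has weight at most $t|C|$. ∎

## 2. STAR INEQUALITIES AND THEIR PATCHINGS

Star inequalities lie in $\mathcal T_1$, and the composed 2-partition inequalities [12, (25)] lie in $\mathcal T_2$. More generally, suppose that $k$ stars are combined by repeated disjoint patching and lifting, where each step adds a single positive edge, joining two centers. The result lies in $\mathcal T_k$, whatever its negative coefficients are.

### 2.1. A Lower Bound for Every Matrix

**Theorem 2.1.** For every matrix and every $k\ge1$, we have $z(\emptyset)\ge 2m/3$ and $z(\mathcal T_k)\ge km/(3k-1)$.

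**Proof.** The vector with value $2/3$ on 1-pairs, $1/3$ on flat pairs, and 0 on 0-pairs satisfies the triangle inequalities. This gives the first bound.

Now let $\theta=k/(3k-1)$, and let $x$ be 0 on 0-pairs and $\theta$ elsewhere. Let $H$ be a tree with $k'\le k$ inner vertices. We construct a partition as required by Lemma 1.1. This is trivial if $H$ is a single edge, so assume that $k'\ge1$.

For an edge $uv$ of $H$, let $f(u,v)$ be the fraction of the inner vertices that lie in the component of $H-uv$ containing $u$. Then $f(u,v)+f(v,u)=1$. For an inner vertex $v$, summing over its neighbors gives $\sum_u f(u,v)=1-1/k'$.

For each inner vertex $v$, define a distribution on the states of its edges in $H$ by the following mutually exclusive cases. Edges that are not mentioned are inactive.

(i) With probability $\theta$, all flat edges at $v$ are active.

(ii) With probability $\theta$, each 1-pair $vu\in H$ is, independently with probability $f(v,u)$, active and directed from $v$ to $u$.

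(iii) For each 1-pair $uv\in H$, with probability $\theta f(u,v)$, this edge is active and directed from $u$ to $v$.

These probabilities sum to at most $\theta(3-1/k)=1$. With the remaining probability, no edge at $v$ is active.

The distributions at two adjacent inner vertices agree on their common edge. Since $H$ is a tree, we can therefore realize all of them together, by moving outward from a root and conditioning on the state of the edge already sampled. Take the components of the active edges as cells.

Each edge $e$ of $H$ is active with probability $x_e$. Each component either uses only flat edges or is a star of 1-pairs directed away from its center. Thus a pair outside $H$ can lie in one cell only if it is flat and the first edge of its path in $H$ is active. This has probability at most $\theta$. Hence $x$ satisfies $\mathcal T_k$, which includes the triangle inequalities, and $w^Tx=\theta m$. ∎

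### 2.2. Random Matrices

**Theorem 2.2.** Fix $k\ge1$ and $0<\delta\le1/(10k^2)$. Let $A$ be an $N\times N$ matrix whose entries are 1 independently with probability $\delta$. With probability tending to 1 as $N\to\infty$,

$$z^*=O(N\log N),\qquad z(\emptyset)=\Big(\frac23+o(1)\Big)m,\qquad z(\mathcal T_k)=\Big(\frac{k}{3k-1}+o(1)\Big)m.$$

**Proof.** By Hoeffding's inequality, a given $t\times t$ submatrix has positive weight with probability at most $e^{-0.32t^2}$. A union bound and Lemma 1.2, with $t=\lceil7\ln N\rceil$, give the first claim. By Theorem 2.1, only the upper bounds remain.

First, we exhibit a member of $\mathcal T_k$. Take a path of $k$ *centers* that alternates between the two sides. Give each center $s$ two leaves $u_s,u'_s$ on the opposite side and one leaf $y_s$ on its own side. Let $F$ be the set of the $3k-1$ cross edges of this tree. Let $\bar F$ be the set of all other cross pairs of its vertices, so that $|\bar F|\le4k^2$. We claim that

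$$x(F)+\sum_s\big(x_{sy_s}-x_{u_su'_s}\big)-4k\,x(\bar F)\le k \tag{3}$$

is valid. It suffices to show that each cell contributes at most the number of centers in it.

A cell containing a pair of $\bar F$ contributes a negative amount. In a cell contained in one side, only the terms $x_{sy_s}$ are positive. In any other cell, the cross pairs form a complete bipartite subgraph of a tree, so the cell consists of a center $s$ and some of its neighbors in $F$. The leaves of $s$ then contribute at most 1 together, and each other center contributes 1. This proves the claim.

Next, we average (3). With probability tending to 1, every 0–1 pattern on every set of at most $4k$ rows occurs in $1+o(1)$ times the expected number of columns, and likewise with rows and columns interchanged. This follows from Hoeffding's inequality and a union bound.

Consider all embeddings of the tree that send its sides to $I$ and $J$, the set $F$ to 1-pairs, and $\bar F$ to 0-pairs. Prescribe the images of two vertices, and place the others one at a time. The number of extensions is the same, up to a factor $1+o(1)$, for all admissible images. So averaging over the embeddings replaces each variable, up to $o(1)$, by the mean of $x$ over the 1-pairs, the 0-pairs, the pairs in $I$, or the pairs in $J$, as appropriate.

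If we also average over the two ways of assigning the sides, the flat terms cancel. Writing $\bar x_1$ and $\bar x_0$ for the means over 1-pairs and 0-pairs, we obtain

$$\bar x_1-8k^2\bar x_0\le\frac{k}{3k-1}+o(1).$$

For large $N$ we have $N^2-m\ge8k^2m$. Hence $w^Tx=m\bar x_1-(N^2-m)\bar x_0$ satisfies the stated bound.

Finally, $x_{ij}+x_{i'j}+x_{i'j'}-x_{ij'}\le2$ is the sum of two triangle inequalities. The same averaging gives $3\bar x_1-\bar x_0\le2+o(1)$, which bounds $z(\emptyset)$. ∎

**Remark.** Given $x\ge0$, inequality (3) follows from a 2-partition inequality with $|S|=1$ when $k=1$, and from a composed 2-partition inequality when $k=2$. On these matrices, therefore, the known facets are asymptotically as strong as all of $\mathcal T_1$ and $\mathcal T_2$. The fraction of the gap closed by $\mathcal T_k$ tends to $(3k-2)/(6k-2)$.

## 3. INSTANCES WITH A LARGE GAP

We first extend the lower bound from trees to sparse positive supports, at the cost of a constant.

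**Lemma 3.1.** Let $d\ge1$ and $\kappa=1/(16d)$. If $x_e\in[\kappa,2\kappa]$ for flat pairs and $x_e\in[0,\kappa]$ for cross pairs, then $x$ satisfies $\mathcal S_d$. In particular, $z(\mathcal S_d)\ge m/(16d)$ for every matrix.

**Proof.** Let $H$ be oriented with out-degrees at most $d$. Choose one of the two types, flat or cross, by a fair coin. Declare each vertex a center independently with probability $1/2$.

Each noncenter $u$ independently selects at most one outgoing arc of the chosen type, taking $uv$ with probability $8x_{uv}$. This is possible because $16\kappa d=1$. If $v$ is a center, then $u$ joins the cell of $v$. All remaining noncenters form singletons.

An arc $uv$ lies in one cell with probability at least $\frac12\cdot\frac14\cdot8x_{uv}=x_{uv}$. A pair outside $H$ lies in one cell only if both vertices join the same center. The pair is then flat, and the probability is at most $d\cdot\frac12\cdot\frac18\cdot(16\kappa)^2=\kappa$. Now apply Lemma 1.1. ∎

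To satisfy $\mathcal W$ as well, we use squared inner products. Such matrices were used by Fiorini et al. [5] to separate semidefinite from nonnegative factorizations. The use of nearly orthogonal rows in the next proof is adapted from Sherstov [14].

**Theorem 3.2.** There are constants $c,C>0$ with the following property. For every sufficiently large $n$, there is an instance on $n$ vertices with $m\ge cn^2$ such that

$$z^*\le Cn\ln n\qquad\text{and}\qquad z(\mathcal S_d\cup\mathcal W)\ge\frac{cn^2}{d\ln n}\quad\text{for all }d\ge1.$$

**Proof.** Let $|I|=\lfloor n/2\rfloor$, $|J|=\lceil n/2\rceil$, $t=\lceil3000\ln n\rceil$, and $D=2400t$. Choose independently uniform unit vectors $e_i\in\mathbb R^D$ for $i\in I$ and standard Gaussian vectors $g_j\in\mathbb R^D$ for $j\in J$. Put $\gamma_{ij}=\langle e_i,g_j\rangle$, and set

$$A_{ij}=1\iff1\le|\gamma_{ij}|\le2.$$

We show that each required property holds with probability tending to 1.

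*First, we bound the optimum.* Let $Y$ be normal with any mean and with variance in $[0.99,1]$. Then

$$\Pr[1\le|Y|\le2]\le0.47. \tag{4}$$

To see this, assume by symmetry that the mean is nonnegative, and let $G$ be standard normal. If the mean is at least $1/2$, the probability is at most $(1.98\pi)^{-1/2}+\Pr[G\ge1.5]<0.47$. Otherwise, it is at most $\Pr[G\ge0.5]+\Pr[G\ge1]<0.47$.

Fix a $t\times t$ submatrix and order its rows. Call row $i$ *bad* if the projection of $e_i$ onto the span of the earlier rows' vectors has length more than $0.1$. The unit sphere of that span has a $\frac12$-net of at most $5^t$ points. If $i$ is bad, then $e_i$ has inner product more than $0.05$ with one of them. For a unit vector $y$, we have $\Pr[\langle e_i,y\rangle\ge s]\le e^{-Ds^2/2}$ (see [1]).

So, given the earlier rows, a row is bad with probability at most $5^te^{-D/800}\le e^{-t}$. The probability of at least $t/100$ bad rows is therefore at most $2^te^{-t^2/100}$.

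Now fix vectors $e_i$ with fewer than $t/100$ bad rows, and reveal the $\gamma_{ij}$ of the submatrix column by column, in row order. In a row that is not bad, $\gamma_{ij}$ is conditionally normal with variance in $[0.99,1]$. By (4), the number of ones in these rows is stochastically dominated by a binomial variable with parameters $t^2$ and $0.47$. Positive weight requires more than $0.49t^2$ such ones, which has probability at most $e^{-t^2/1250}$.

There are at most $n^{2t}\le e^{t^2/1500}$ submatrices. A union bound and Lemma 1.2 give $z^*\le tn$.

*Second, we construct a fractional solution.* Since $\Pr[\|g_j\|^2>2D]\le(2/e)^{D/2}$, we may assume that all the vectors $f_i=e_i$ and $f_j=g_j/\sqrt{2D}$ have length at most 1. With $\kappa=1/(16d)$, define

$$x_{uv}=\begin{cases}\kappa+\kappa\langle f_u,f_v\rangle^2&\text{if $uv$ is flat},\\ \kappa\langle f_u,f_v\rangle^2&\text{otherwise.}\end{cases}$$

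By Lemma 3.1, $x$ satisfies $\mathcal S_d$, and hence the triangle inequalities.

Let $b\in\mathbb Z^V$ and $s=b(V)$. The matrix $(\langle f_u,f_v\rangle^2)$ is positive semidefinite, with diagonal entries at most 1. Hence

$$b^TXb\ge(1-2\kappa)\sum_vb_v^2+\kappa\big(b(I)^2+b(J)^2\big).$$

This proves (2) if $s\le0$. If $b\ge0$, then (2) is immediate from $x\ge0$. In the remaining case, $\sum b_v^2\ge\sum|b_v|\ge s+2$, and so

$$b^TXb\ge(1-2\kappa)(s+2)+\kappa s^2/2\ge s+2-6\kappa\ge s.$$

Thus $x$ satisfies $\mathcal W$.

*Finally, we evaluate the solution.* We have $w^Tx=\frac{\kappa}{2D}\sum w_{ij}\gamma_{ij}^2$. Given the $e_i$, each $\gamma_{ij}$ is standard normal, so

$$\mathbb E\,w_{ij}\gamma_{ij}^2=\frac4{\sqrt{2\pi}}\int_1^2s^2e^{-s^2/2}\,ds-1=0.079\ldots$$

The columns are conditionally independent and $\mathbb E\gamma_{ij}^4=3$, so the sum has variance at most $3n^3$. By Chebyshev's inequality, $\sum w_{ij}\gamma_{ij}^2\ge0.07|I||J|$ with probability tending to 1. This gives the bound on $z(\mathcal S_d\cup\mathcal W)$. Since the sum is at most $4m$, it also gives $m\ge cn^2$. ∎

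## 4. THE STRENGTH OF THE 2-PARTITION INEQUALITIES

For fixed $d$, the instances of Theorem 3.2 have a bound of at least $\varepsilon n^2$, with $\varepsilon=\Theta(1/\ln n)$, and an optimum of at most $e^{-\Omega(1/\varepsilon)}n^2$. In this section, we show that this exponent is optimal up to logarithmic factors.

**Theorem 4.1.** There is a constant $C$ such that, for every matrix and every $0<\varepsilon\le1$,

$$z(\mathcal P)\ge\varepsilon n^2\quad\text{implies}\quad z^*\ge n^2\exp\big(-C\varepsilon^{-1}\ln^7(2/\varepsilon)\big).$$

### 4.1. From Inequalities to Vectors

The first step uses the arcsine formula from hyperplane rounding [7].

**Lemma 4.2.** If $x\in[0,1]^E$ satisfies $\mathcal P$, then there are vectors $y_v,y'_v$ with $X_{uv}=\langle y_u,y'_v\rangle$, $\|y_v\|=\|y'_v\|$, and $\sum_v\|y_v\|^2\le7n$.

**Proof.** The 2-partition inequalities and $x\ge0$ imply that $b^TXb\ge0$ for all $b\in\{\pm1\}^V$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $X$ with positive eigenvalues.

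The matrix with unit diagonal and off-diagonal entries $-\Pi_{uv}$ is the sum of $\mathrm{Id}-\Pi$ and a nonnegative diagonal matrix. It is therefore the covariance matrix of a centered Gaussian vector. The sign vector $b$ of this Gaussian vector satisfies $\mathbb E\,b_ub_v=-\frac2\pi\arcsin\Pi_{uv}$ for $u\ne v$. From $\mathbb E\,b^TXb\ge0$, we get

$$\sum_{u\ne v}x_{uv}\arcsin\Pi_{uv}\le\pi n/2.$$

Now $|\arcsin s-s|\le s^2$ on $[-1,1]$, and $\sum_{u,v}\Pi_{uv}^2=\operatorname{tr}\Pi\le n$. Therefore $\operatorname{tr}(X\Pi)\le n+\pi n/2+n\le4n$. The absolute values of the eigenvalues of $X$ sum to $2\operatorname{tr}(X\Pi)-n\le7n$, and the spectral decomposition gives the vectors. ∎

### 4.2. Rounding Nonnegative Inner Products

In this subsection, $x_{ij}=\langle u_i,v_j\rangle\ge0$ for all $i\in I$ and $j\in J$, where the $u_i$ and $v_j$ are unit vectors. We allow any weights with $|w_{ij}|\le1$.

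For a product distribution $p=\mu\times\nu$ on $I\times J$, write $p(f)$ for the expectation of $f$. Products of matrices are taken entrywise. Define

$$\beta(p)=\max_{I'\subseteq I,\ J'\subseteq J}p(w\,1_{I'\times J'})\ge0.$$

**Proposition 4.3.** For every integer $\ell\ge1$, there is a number $K=\exp(O(\ell^62^\ell))$, depending only on $\ell$, such that every product distribution $p$ satisfies

$$p(wx)\le75\ell\,2^{-\ell}+K\beta(p).$$

The proof reweights the rows and columns at random. Each side undergoes a linear-tilt localization in the sense of Chen and Eldan [3]. We correlate the two sides, and compare positive with negative correlation.

Grothendieck's inequality, whose constant is less than 2 [10], gives a distribution on pairs $(\sigma,\tau)\in\{\pm1\}^I\times\{\pm1\}^J$ with $\mathbb E\,\sigma_i\tau_j=x_{ij}/2$. Fix $\rho\in[-1,1]$ and start from $p_0=p$. At step $t$, draw a fresh pair $(\sigma,\tau)$. Independently, draw uniform signs $\eta_t,\eta'_t$ with $\mathbb E\,\eta_t\eta'_t=\rho$, and set

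$$\mu_{t+1}(i)=\mu_t(i)\Big(1+\eta_t\frac{\sigma_i-\mu_t(\sigma)}2\Big),\qquad
\nu_{t+1}(j)=\nu_t(j)\Big(1+\eta'_t\frac{\tau_j-\nu_t(\tau)}2\Big).$$

Then $p_{t+1}=\mu_{t+1}\times\nu_{t+1}$ is again a product distribution. Both multipliers lie in $[0,2]$, and a bilinear function on a box is maximized at a vertex. Hence

$$\beta(p_t)\le4^t\beta(p). \tag{5}$$

Let $r_t(i)=\sum_j\nu_t(j)x_{ij}$ and $s_t(j)=\sum_i\mu_t(i)x_{ij}$ be the row and column means, and put

$$\xi_t(i,j)=x_{ij}-r_t(i)-s_t(j)+p_t(x).$$

Then $|\xi_t|\le2$ and $p_t(x\xi_t)=p_t(\xi_t^2)$. Expanding the product of the two multipliers shows that, for any $f$ determined by the first $t$ steps,

$$\mathbb E\big[p_{t+1}(f)\mid\text{first $t$ steps}\big]=p_t(f)+\frac\rho8\,p_t(f\xi_t). \tag{6}$$

**Lemma 4.4.** *Bounded total variance.* Suppose that $p(x)\le\lambda$, $\lambda\ge2^{-\ell}$, and $0<\rho\le1/(4\ell^2)$. Then, for every $T$,

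$$\sum_{t<T}\mathbb E\,p_t(\xi_t^2)\le136\,\ell^2\lambda.$$

**Proof.** Consider $\Phi(\rho)=\mathbb E\,p_T(x)$ as a function on all of $[-1,1]$. By (6),

$$\Phi(\rho)=p(x)+\frac\rho8\sum_{t<T}\mathbb E\,p_t(\xi_t^2), \tag{7}$$

where the expectations depend on $\rho$. Since $x\ge0$, it follows that $0\le\Phi(\rho)\le\Phi(0)\le\lambda$ for all $\rho\le0$.

Fix the pairs $(\sigma,\tau)$ of all steps. Then $p_T(x)=\langle U(\eta),U'(\eta')\rangle$, where $U=\sum_i\mu_T(i)u_i$ depends only on $\eta$, and $U'=\sum_j\nu_T(j)v_j$ depends only on $\eta'$. Both have length at most 1. Their Fourier expansions on $\{\pm1\}^T$ give

$$\mathbb E\langle U(\eta),U'(\eta')\rangle=\sum_S\rho^{|S|}\langle\widehat U(S),\widehat{U'}(S)\rangle.$$

Apply Cauchy–Schwarz and Parseval, and average over the pairs $(\sigma,\tau)$. We find that $\Phi(\rho)=\sum_h\phi_h\rho^h$ with $\sum_h|\phi_h|\le1$.

Thus the polynomial $\sum_{h=1}^\ell\phi_h\rho^h$ has absolute value at most $\lambda+2^{-\ell-1}\le2\lambda$ on $[-\frac12,0]$. By Markov's polynomial inequality, differentiating a polynomial of degree at most $\ell$ multiplies its maximum absolute value on this interval by at most $4\ell^2$. Hence $|\phi_h|\le2\lambda(4\ell^2)^h/h!$ for $1\le h\le\ell$. For $0<\rho\le1/(4\ell^2)$, we conclude that

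$$\Phi(\rho)-\Phi(0)\le2\lambda\big(e^{4\ell^2\rho}-1\big)+\rho^{\ell+1}\le17\ell^2\lambda\rho.$$

Comparison with (7) proves the lemma. ∎

Next, we estimate the effect of one step on the objective. A *block* is a set $B=I'\times J'$. If $p_t(B)>0$, then $p_t^B$ denotes $p_t$ conditioned on $B$, which is again a product distribution.

**Lemma 4.5.** Suppose that $r_t$ and $s_t$ each vary by at most $\delta\le1$ on $B$. Let $q=p_t^B$, and suppose that $q(wx)>0$. Then

$$q(wx\xi_t)\ge q(x)\,q(wx)-2q(\xi_t^2)-3\beta(q)-18\delta.$$

**Proof.** Write $M=q(x)\in[0,1]$, $Z=q(wx)$, $y=x-M$, $h=q(\xi_t)$, and $\omega=q(\xi_t^2)^{1/2}\le2$. Since $x-\xi_t$ varies by at most $2\delta$ on $B$, we have $\xi_t=y+h+e$ there, with $|e|\le2\delta$. In particular, $|h|\le\omega$ and $q(y^2)^{1/2}\le\omega+2\delta$. Using $q(w)\le\beta(q)$, we obtain

$$q(wxy)=MZ-M^2q(w)+q(wy^2)\ge MZ-\beta(q)-(\omega+2\delta)^2$$

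and

$$0<Z=Mq(w)+q(wy)\le\beta(q)+\omega+2\delta.$$

Consequently,

$$q(wx\xi_t)=q(wxy)+hZ+q(wxe)\ge MZ-3\beta(q)-(\omega+2\delta)^2-\omega(\omega+2\delta)-2\delta.$$

The claim follows from $6\omega\delta+4\delta^2+2\delta\le18\delta$. ∎

Let $Q(\lambda,\theta,K)$ be the statement that $p(wx)\le\theta+K\beta(p)$ for every product distribution $p$ with $p(x)\le\lambda$. Put

$$\zeta=2^{-\ell},\qquad T=64\ell^32^\ell,\qquad\delta=\zeta/T,\qquad\Lambda=4^T(1+1/\delta)^{2T+2},\qquad\Gamma=4T\Lambda.$$

**Lemma 4.6.** *Doubling the mean.* Let $2\zeta\le\lambda\le1$, $K\ge1$, and $\theta,\theta'\ge0$. If $Q(1,\theta,K)$ and $Q(\lambda/2,\theta',K)$ hold, then so does

$$Q\Big(\lambda,\ \theta'+\frac\theta{2\ell}+36\zeta,\ \Gamma K\Big).$$

**Proof.** Let $p(x)\le\lambda$, and write $\beta=\beta(p)$. Run the process for $T$ steps with $\rho=\zeta/(2\ell^2\lambda)\le1/(4\ell^2)$.

At time $t$, classify the rows by the values $\lfloor r_h(i)/\delta\rfloor$ for $0\le h\le t$, and the columns by the values $\lfloor s_h(j)/\delta\rfloor$ for $0\le h\le t$. This partitions $I\times J$ into at most $(1+1/\delta)^{2t+2}$ blocks, and each partition refines the previous one. We ignore blocks of probability 0. Since $p_t(B)\beta(p_t^B)\le\beta(p_t)$, inequality (5) gives

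$$\sum_Bp_t(B)\beta(p_t^B)\le\Lambda\beta. \tag{8}$$

Define $Z_t=\sum_B\max\{0,p_t(wx1_B)\}$. Let $Y_t$ be the part of this sum that comes from blocks with $p_t^B(x)>\lambda/2$. Applying the two hypotheses block by block, and using (8), we get

$$Z_T\le\theta+K\Lambda\beta,\qquad Z_t-Y_t\le\theta'+K\Lambda\beta. \tag{9}$$

Let $R_t$ be the union of the blocks that contribute positively to $Z_t$. By refinement, $Z_{t+1}\ge p_{t+1}(wx1_{R_t})$. Hence (6), Lemma 4.5, and (8) yield

$$\mathbb EZ_{t+1}\ge\mathbb EZ_t+\frac{\rho\lambda}{16}\mathbb EY_t-\frac\rho8\Big(2\,\mathbb E\,p_t(\xi_t^2)+3\Lambda\beta+18\delta\Big).$$

By Lemma 4.4, the subtracted terms sum over $t<T$ to at most

$$\frac\rho8\big(272\ell^2\lambda+3T\Lambda\beta+18\zeta\big)\le18\zeta+T\Lambda\beta=:\Delta.$$

This has two consequences. First, $p(wx)\le Z_0\le\mathbb EZ_t+\Delta$ for every $t\le T$. Second, since $\rho\lambda T/16=2\ell$ and $Z_0\ge0$, some $t<T$ satisfies $\mathbb EY_t\le(\mathbb EZ_T+\Delta)/(2\ell)$. For this $t$, (9) gives

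$$p(wx)\le\theta'+\frac\theta{2\ell}+2\Delta+2K\Lambda\beta\le\theta'+\frac\theta{2\ell}+36\zeta+\Gamma K\beta.\qquad∎$$

**Proof of Proposition 4.3.** The statements $Q(1,1,1)$ and $Q(\zeta,\zeta,1)$ hold because $wx\le x$. Every statement $Q$ remains true when $K$ is increased.

Given $Q(1,\theta,K)$, apply Lemma 4.6 for $\lambda=2\zeta,4\zeta,\dots,1$ in turn. These $\ell$ applications give $Q(1,\theta/2+37\ell\zeta,\Gamma^\ell K)$. Starting from $Q(1,1,1)$ and repeating this $\ell$ times, we obtain $Q(1,75\ell\zeta,\Gamma^{\ell^2})$. Finally, $\ln\Gamma=O(\ell^42^\ell)$. ∎

### 4.3. Proof of Theorem 4.1

Let $x$ satisfy $\mathcal P$ with $w^Tx\ge\varepsilon n^2$, and take the vectors of Lemma 4.2. They are nonzero because $X_{vv}=1$. Delete the vertices with $\|y_v\|^2>14/\varepsilon$. There are at most $\varepsilon n/2$ of them, so the remaining pairs contribute at least $\varepsilon n^2/2$ to the objective.

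Let $\alpha$ and $\alpha'$ be the sums of $\|y_v\|$ over the remaining parts and machines, respectively. By Cauchy–Schwarz, $\alpha+\alpha'\le\sqrt7\,n$, so $\alpha\alpha'\le2n^2$. On the remaining pairs, put

$$\mu(i)=\frac{\|y_i\|}\alpha,\qquad\nu(j)=\frac{\|y_j\|}{\alpha'},\qquad\tilde x_{ij}=\frac{x_{ij}}{\|y_i\|\,\|y_j\|}.$$

The $\tilde x_{ij}$ are nonnegative inner products of unit vectors. Every submatrix has weight at most $z^*$, so bilinearity gives $\alpha\alpha'\beta(p)\le14z^*/\varepsilon$ for $p=\mu\times\nu$.

Take the least $\ell\geq1$ with $75\ell2^{-\ell}\le\varepsilon/8$. Proposition 4.3 gives

$$\frac{\varepsilon n^2}2\le\alpha\alpha'\,p(w\tilde x)\le\frac{\varepsilon n^2}4+\frac{14Kz^*}\varepsilon.$$

Thus $z^*\ge\varepsilon^2n^2/(56K)$. Since $2^\ell=O(\varepsilon^{-1}\ln(2/\varepsilon))$, we have $\ln K=O(\varepsilon^{-1}\ln^7(2/\varepsilon))$. ∎

## 5. THE WORST-CASE RATIO

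Let $R_n(\mathcal F)$ be the maximum of $z(\mathcal F)/z^*$ over all group technology instances on $n$ vertices.

**Theorem 5.1.** There are constants $c,C>0$ such that the following holds for all $d\ge1$ and all sufficiently large $n$.

(i) If $\mathcal F\subseteq\mathcal S_d$, then

$$\frac{cn}{d\ln n}\le R_n(\mathcal F)\le\frac{Cn\ln\ln n}{\ln n}.$$

(ii) If $\mathcal P\subseteq\mathcal F\subseteq\mathcal S_d\cup\mathcal W$, then

$$\frac{cn}{d\ln^2n}\le R_n(\mathcal F)\le\frac{Cn(\ln\ln n)^8}{\ln^2n}.$$

**Proof.** The lower bounds follow from Theorem 3.2 and Lemma 3.1. For the upper bounds, put $L=\ln n$, $h=n/L^2$, and $k=\lfloor L/(10\ln L)\rfloor$.

Repeatedly delete a row or column that has fewer than $h$ ones in the current matrix, and charge these ones to it. Let $m_0$ be the number of ones deleted. Without loss of generality, at least half of them are charged to parts, so at least $m_0/(2h)$ parts are charged. Assign each such part to one machine that it visits. The resulting cells have one machine each and contain no zeros. Hence

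$$m_0\le2hz^*. \tag{10}$$

If nothing remains, then (10) proves both upper bounds. Otherwise, the remaining matrix has $n'\ge h$ vertices, each with at least $h$ ones. We claim that

$$z^*\ge kn'/4. \tag{11}$$

By symmetry, assume that at least $n'/2$ of these vertices are parts. While at least $n'/4$ parts are unused, we form an all-ones cell from $k$ unused machines and $\lceil\sqrt n\rceil$ unused parts.

To see that this is possible, note that at most $k\sqrt n\le h/2$ machines have been used. So each unused part visits at least $h/2$ unused machines. It visits all machines in a random $k$-set of unused machines with probability at least

$$\Big(\frac{h/2-k}n\Big)^k\ge L^{-3k}\ge n^{-0.3}.$$

Some $k$-set therefore serves at least $(h/4)n^{-0.3}\ge\lceil\sqrt n\rceil$ unused parts. When the procedure stops, at least $n'/4$ parts have been used, and each contributes $k$. This proves (11).

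By (10) and (11), $z(\mathcal F)\le m\le m_0+n'^2\le(2h+4n/k)z^*$. This proves (i).

For (ii), let $x$ be feasible, and write its objective value on the remaining matrix as $\varepsilon n'^2$. Then $w^Tx\le m_0+\varepsilon n'^2$, and we may assume that $\varepsilon>0$. If $z^*\ge n'^{3/2}$, then $\varepsilon n'^2\le\sqrt n\,z^*$, which suffices.

Otherwise, apply Theorem 4.1 to the remaining matrix, whose optimum is at most $z^*$. It gives $\varepsilon^{-1}\ln^7(2/\varepsilon)=\Omega(\ln n')=\Omega(L)$, and thus $\varepsilon=O((\ln L)^7/L)$. By (11),

$$\varepsilon n'^2\le\frac{4\varepsilon n}k\,z^*=O\Big(\frac{n(\ln L)^8}{L^2}\Big)z^*.$$

Together with (10), this proves (ii). ∎

## 6. CONCLUSIONS

We determined the exact constant at which tree patchings of $k$ stars stall on group technology instances. We also determined, up to powers of $\log\log n$, the worst-case ratio of the inequalities used by the algorithm of [12]. The 2-partition inequalities gain one factor of about $\log n$, and this gain requires both $S$ and $T$ to be of unbounded size. Adding their weighted versions, all star inequalities, and all facets with bounded right-hand side gains at most a further factor $O((\log\log n)^8)$.

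The ratio bounds are asymptotic and do not predict the behavior of small test instances, although Theorem 2.1 applies to every size. Our lower bounds also do not cover arbitrary intersection patchings with dense positive support, such as [12, (15)] with $|S_1|+|S_2|$ unbounded. Whether these improve the exponent 2 in Theorem 5.1(ii) is left open.
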